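# Limits of the Correspondence between Satisficing Goals and ε-Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-satisficing goals replace the maximization of a discounted sum by a list of thresholds. Rajasekaran, Bansal and Vardi showed that if consecutive thresholds are at most $\epsilon$ apart, then every pure Nash equilibrium of the satisficing agents is an $\epsilon$-equilibrium, and they asked for a converse. We study how far a converse can go, for pure strategies and any fixed integral discount factor. It holds when the thresholds may be shifted to suit the equilibrium. Our main result is that for the most natural thresholds, the multiples of $\epsilon$, it is *undecidable* whether a constrained form of the converse holds in a given game. Already for three-agent turn-based games, no algorithm decides whether, for every $\epsilon$, an $\epsilon$-equilibrium paying a designated agent at least $\epsilon$ can be replaced by a satisficing equilibrium that does the same. We then consider threshold systems chosen before the game is known. With $k\ge2$ agents and $\epsilon\le 1/2$, no finite family of them gives a converse. A converse for $\epsilon/2$-equilibria takes exactly $2^k$ systems, and $k+1$ systems give one for $\theta\epsilon$-equilibria exactly when $\theta\le 1/(k+1)$.

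## 1 Introduction

An agent who maximizes a discounted sum will abandon a joint plan for any gain, however small. There are two standard remedies. One weakens the solution concept to the $\epsilon$-equilibrium, which ignores gains below $\epsilon$. The other coarsens the agents' preferences, following the idea of *satisficing* [Simon, 1956], so that an agent only counts the thresholds that its reward meets.

Rajasekaran, Bansal and Vardi [2023] developed the second remedy for concurrent games with an integral discount factor. They decide the existence of equilibria in PSPACE using automata. Their Theorem 7 states that thresholds at most $\epsilon$ apart yield only $\epsilon$-equilibria. They leave the reverse correspondence open, noting that it would let their algorithms find $\epsilon$-equilibria.

The answer depends on who chooses the thresholds. If they may be fitted to the equilibrium, the reverse correspondence holds for a simple reason (Section 3). In practice, however, one fixes a unit $\epsilon$, such as a cent, and places a threshold at each of its multiples. The converse can then fail, and one would like to characterize the games in which it does not.

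The main contribution of this paper is that no effective characterization exists once a single payoff constraint is imposed (Section 4). Call a profile *rewarding* if Agent 0 earns at least one unit. From a Turing machine we construct a three-agent turn-based game that has a rewarding $\epsilon$-equilibrium for every $\epsilon\in(0,1]$. If the machine runs forever, the satisficing agents also have a rewarding equilibrium for every such unit. If it halts, they have none for infinitely many units of the form $1/N$. In contrast, it is decidable whether a game has rewarding $\epsilon$-equilibria for all $\epsilon$. Once the precision is treated as a parameter, satisficing is therefore the harder of the two remedies.

One might try to repair the converse by running the algorithm on several threshold systems. Section 5 determines how many are needed to catch every game with a $\theta\epsilon$-equilibrium. For fixed $\theta<1$ the number is $(1-\theta)^{-k}$ up to a factor $O(k\log k)$, and we find it exactly in several cases.

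We know of no earlier work on this converse. The forward direction for evenly spaced thresholds was also observed by Le Roux and Pauly [2016]. Bertrand et al. [2026] give compact automata for a *given* list of thresholds. Brice [2026] reduces the target discounted-sum problem to constrained equilibrium existence, using arbitrary rational discount factors. Our hardness holds already for discount factor 2, and it is closer in spirit to the undecidability of control with an unknown sampling rate [Cassez et al., 2002].

Two of our techniques have direct precedents. Endrullis, Shallit and Smith [2017] check a computation against its own shift. They show that it is undecidable whether an automaton accepts a pair of numbers whose quotient is a power of the base. Our game only forces the quotient to be an integer, so we must also make every other integer quotient harmless. The counting in Section 5 adapts arguments for covering a torus by cubes [McEliece and Taylor, 1973; Bogdanov et al., 2021] to unevenly spaced thresholds. See Barnes and Jaffe [2026] for recent progress on that covering problem.

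## 2 Preliminaries

**Discounted-sum games.** We use the model of Rajasekaran et al. [2023]. A game $G$ has finitely many states, an initial state, and agents $0,\dots,k-1$ with finite action sets. A *decision* $d$ consists of one action per agent. In state $v$ it leads to the state $\tau(v,d)$ and yields rewards $\mathcal W(v,d)\in\mathbb Z^k$. An integer $\gamma\ge2$ is fixed throughout. The *cumulative reward* of Agent $i$ on a play $\rho=(v_0,d_0)(v_1,d_1)\dots$ is
$$R_i(\rho)=\sum_{j\ge0}\gamma^{-j}\,\mathcal W(v_j,d_j)[i].$$
Strategies are deterministic and observe all earlier decisions. The play produced by a profile is its *primary trace*. A game is *turn-based* if in each state a single agent chooses an outgoing edge, which carries the rewards.

A profile is a *$\delta$-equilibrium* if no unilateral deviation raises the deviator's cumulative reward by $\delta$ or more. It is an *exact equilibrium* if no unilateral deviation raises it at all.

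**Thresholds.** An *$\epsilon$-grid* is a locally finite set of rationals, unbounded in both directions, whose consecutive elements differ by at most $\epsilon$. An *$\epsilon$-system* $T=(T_0,\dots,T_{k-1})$ assigns an $\epsilon$-grid to each agent. Under $T$, Agent $i$ strictly prefers cumulative reward $r'$ to $r$ iff $(r,r']\cap T_i\neq\emptyset$. The abbreviation NE always means a Nash equilibrium for preferences of this kind.

Only finitely many thresholds matter in a given game. Up to discarding the others, $\epsilon$-systems are exactly the multi-satisficing goals of Theorem 7 of Rajasekaran et al. [2023]. For rational $\epsilon>0$, we write $G_\epsilon$ for $G$ under the system with $T_i=\epsilon\mathbb Z$ for all $i$. When the unit $\epsilon$ is understood, a profile is *rewarding* if its primary trace satisfies $R_0\ge\epsilon$.

**Automata.** We use the following published facts.

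1. For every bound on the entries, the integer sequences with negative discounted sum form an effectively $\omega$-regular language [Bansal et al., 2021].
2. The $\omega$-regular languages are effectively closed under Boolean operations and under quantification over positions and sequences. Their emptiness is decidable, and a nonempty one contains an ultimately periodic word [Büchi, 1962].
3. Given $G$, finitely many rational thresholds, and the number $W_i$ of thresholds that each Agent $i$ should meet, it is decidable whether a NE with these payoffs exists [Rajasekaran et al., 2023, Theorem 6].

**Expansions.** For a base $b$ and a digit sequence $x=x_1x_2\ldots$, put $[x]=\sum_{t\ge1}x_tb^{-t}$. If $b^L[x]=K+\eta$ with $K$ an integer and $0<\eta<1$, then $x_1\dots x_L$ is the $L$-digit representation of $K$.

## 3 Thresholds Fitted to the Equilibrium

Consider a game in which Agent 1 either ends play with no rewards, or pays $1/100$ so that Agent 0 receives $1$. Paying is a $1/10$-equilibrium. It is not a NE of $G_{1/10}$, because the payment takes Agent 1 below the threshold $0$. Shifting the thresholds by $1/20$ restores the equilibrium. We first show that a shift always does.

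Let $\mathrm{val}_i(v)$ be the value for Agent $i$ of the zero-sum game from $v$ in which, at every step, the other agents announce their actions and Agent $i$ then responds. These values are rational and computable, and both sides have optimal strategies [Shapley, 1953; Zwick and Paterson, 1996].

Take a play $\rho$, a time $t$ and an action $a\ne d_t[i]$. Let $d'$ be $d_t$ with the action of Agent $i$ replaced by $a$, and put
$$D_i(\rho,t,a)=\sum_{j<t}\gamma^{-j}\mathcal W(v_j,d_j)[i]+\gamma^{-t}\Big(\mathcal W(v_t,d')[i]+\gamma^{-1}\mathrm{val}_i(\tau(v_t,d'))\Big).$$
Let $B_i(\rho)$ be the maximum of $R_i(\rho)$ and all the numbers $D_i(\rho,t,a)$. The maximum exists because $D_i(\rho,t,a)\to R_i(\rho)$ as $t\to\infty$. Write $I_i(\rho)=(R_i(\rho),B_i(\rho)]$.

**Theorem 1 (Fitted Converse).** *Let $\rho$ be a play.*

1. *It is the primary trace of a $\delta$-equilibrium iff $B_i(\rho)-R_i(\rho)<\delta$ for all $i$, and of an exact equilibrium iff $B_i(\rho)=R_i(\rho)$ for all $i$.*
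2. *It is the primary trace of a NE under $T$ iff $I_i(\rho)\cap T_i=\emptyset$ for all $i$.*
3. *For rational $\epsilon>0$, it is the primary trace of an $\epsilon$-equilibrium iff it is the primary trace of a NE under some system $T_i=o_i+\epsilon\mathbb Z$ with rational offsets $o_i$.*

*Proof.* Items 1 and 2 follow from the usual punishment argument. Against any profile with primary trace $\rho$, Agent $i$ can earn at least $B_i(\rho)$. It either stays on $\rho$, or leaves at a best time and then plays optimally. This is possible because the others are deterministic, so their next actions are known. Conversely, let the agents follow $\rho$ and answer a first departure by Agent $i$ with their optimal strategy against $i$. Then Agent $i$ earns at most $B_i(\rho)$.

For item 3, if $B_i-R_i<\epsilon$, choose a rational $o_i\in(B_i-\epsilon,R_i]$. Then $I_i\subseteq(o_i,o_i+\epsilon)$, and item 2 applies. If $B_i-R_i\ge\epsilon$, then $I_i$ meets every $\epsilon$-grid. ∎

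Automata can also treat $\epsilon$ itself as a variable, as in the automata for real arithmetic of Boigelot et al. [1998].

**Theorem 2.** *Given $G$, the base-$\gamma$ expansions $x$ of those $\epsilon\in(0,1]$ for which $G$ has a rewarding $\epsilon$-equilibrium form an effectively $\omega$-regular language. In particular, it is decidable whether $G$ has one for a given rational $\epsilon\in(0,1]$, and whether it has one for all of them.*

*Proof.* By Theorem 1, the condition on $x$ is that $[x]>0$ and that some play $\rho$ satisfies $R_0(\rho)\ge[x]$ and
$$D_i(\rho,t,a)-R_i(\rho)-[x]<0\qquad\text{for all } i,t,a.$$
After multiplication by a common denominator of the numbers $\gamma^{-1}\mathrm{val}_i(v)$, the left side is the discounted sum of a bounded integer sequence. Its $j$-th entry is determined by $i$, $a$, $(v_j,d_j)$, $x_j$ (with $x_0=0$) and the order between $j$ and $t$. Facts 1 and 2 therefore give $\omega$-regularity. If some $\epsilon\in(0,1]$ fails the condition, then one with an ultimately periodic expansion fails it, and that $\epsilon$ is rational. ∎

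## 4 Evenly Spaced Thresholds

We now remove the offsets and study $G_\epsilon$. The reduction has two parts. We first show that three satisficing agents can test whether a number is a multiple of their own unit. We then show that this test lets a finite automaton refute a false halting computation hidden in the digits of the unit.

### 4.1 Testing Divisibility by the Unit

Let $b=\gamma^\ell$ with $\ell\ge3$, and read all digits in base $b$. Let $\mathcal A$ be a finite graph with an initial vertex, in which every vertex has an outgoing edge and every edge is labeled by a pair of digits. Let $S$ be the set of pairs $(x,y)$ of sequences that label infinite paths from the initial vertex. Every nonempty language of a safety automaton has this form, after deleting the states with no accepted continuation.

We define a turn-based game $G(\mathcal A)$ with three agents. It proceeds in rounds $0,1,2,\dots$ of $\ell$ steps each, padded with idle steps. To *pay* $r$ at step $j\in\{0,\dots,\ell-1\}$ of round $t$ means to give the reward $\gamma^jr$. This contributes $rb^{-t}$ to the cumulative reward. In round 0 nothing is paid, and Agent 0 selects the *main mode* or the *decoy mode*.

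In the main mode, round $t\ge1$ runs as follows.

1. Agent 0 extends a path of $\mathcal A$ by an edge, with label $(x_t,y_t)$.
2. Agent 1 may *stop* the game. If it does not, Agent 2 may stop it.
3. If neither stops, the three agents are paid $(x_t,\;y_t,\;-x_t-y_t)$.

A stop leads to a sink with zero rewards and pays $-b^2$ to every agent, with one exception. Let $n$ be the first index with $x_n\neq0$, and call round $n+1$ *critical*. The agent who stops in the critical round is instead paid
$$y_{n+1}+2\quad\text{(Agent 1)},\qquad\qquad bx_n-y_{n+1}-2\quad\text{(Agent 2)}.$$

The decoy mode has the same turns, but Agent 0 chooses an arbitrary digit $x_t$. A completed round pays $(x_t,0,0)$, except that the critical round pays $(x_t,-1,0)$. A stop pays $-b^2$ to every agent, except that Agent 1 is paid $0$ for stopping in the critical round.

Finitely many states suffice for these rules.

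**Theorem 3 (Divisibility Test).** *Let $G=G(\mathcal A)$, and let $\epsilon\in(0,1]$ be rational.*

1. *For every $\delta>\epsilon/b$, the game $G$ has a $\delta$-equilibrium with $R_0=\epsilon$.*
2. *The game $G_\epsilon$ has a rewarding NE iff some $(x,y)\in S$ has $[x]=\epsilon$ and $[y]\in\epsilon\mathbb Z$. Every rewarding NE has $R_0=\epsilon$.*

*Proof.* Fix a *plan* for Agent 0, that is, a mode and an infinite sequence of choices. Consider the profile in which Agent 0 follows the plan, Agent 1 stops as soon as Agent 0 has left it, and nobody stops otherwise.

Agent 0 cannot gain by deviating, since it forfeits nonnegative payments and is paid $-b^2$. Agents 1 and 2 can only change the play by stopping. Stopping in a noncritical round $t$ contributes $-b^{2-t}$, whereas continuing forever contributes at least $-2b^{1-t}$. So only a stop in the critical round can be profitable.

For item 1, take the decoy plan that spells an expansion of $\epsilon$. Then $R_0=\epsilon\ge b^{-n}$. The only profitable deviation is the critical stop of Agent 1, which gains $b^{-n-1}\le\epsilon/b$.

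For item 2, consider a play in the main mode that completes the critical round, and put
$$c=\sum_{t\le n+1}y_tb^{-t}+2b^{-n-1}.$$
By stopping in the critical round, Agent 1 would earn exactly $c$. Agent 2 would earn
$$-\sum_{t\le n}y_tb^{-t}-x_nb^{-n}+(bx_n-y_{n+1}-2)b^{-n-1}=-c.$$

($\leftarrow$) Take the main-mode plan that spells $(x,y)$. The cumulative rewards are $(\epsilon,\,[y],\,-[y]-\epsilon)$, all multiples of $\epsilon$. Moreover
$$0<c-[y]\le2b^{-n-1}<b^{-n}\le\epsilon .$$
Hence a critical stop gains less than $\epsilon$ for either agent and reaches no new threshold. The profile is a rewarding NE.

($\rightarrow$) Consider the primary trace of a rewarding NE. Since $R_0>0$, some $x_t$ is nonzero, so $n$ is defined. A stop in a round $t\le n+1$ would give $R_0\le(b-1)b^{-n}-b^{1-n}<0$. Thus the critical round is completed.

The mode is not the decoy mode. There we would have $R_1<0$, and Agent 1 could reach the threshold $0$ by the critical stop.

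In the main mode, neither critical stop may reach a new threshold. So $\epsilon\mathbb Z$ misses both $(R_1,c]$ and $(R_2,-c]$. Since $\epsilon\mathbb Z$ is symmetric, it also misses $[c,-R_2)$. It therefore misses the open interval $(R_1,-R_2)$. The length of this interval is
$$-R_2-R_1=R_0-(R_0+R_1+R_2).$$
The sum $R_0+R_1+R_2$ is zero if the game is never stopped, and negative if it is stopped after the critical round. The length is thus at least $R_0\ge\epsilon$.

An open interval of length at least $\epsilon$ that misses $\epsilon\mathbb Z$ has length exactly $\epsilon$, and its endpoints lie in $\epsilon\mathbb Z$. Hence the game is never stopped, $[x]=R_0=\epsilon$, and $[y]=R_1\in\epsilon\mathbb Z$. ∎

### 4.2 Computations in the Digits of the Unit

Let $M$ be a deterministic Turing machine with a one-way infinite tape. It starts on the leftmost cell of a blank tape in a non-halting state $q_0$, and it never moves off the left end. Let $\Sigma$ consist of

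- the tape symbols, including the blank $\sqcup$;
- the pairs of a non-halting state and a tape symbol;
- a letter $h$, which stands for a cell scanned in a halting state;
- a separator $\#$.

Let $F:\Sigma^3\to\Sigma$ be the usual local rule, which gives the next content of a cell from its current content and that of its two neighbors. We set $F(\cdot,\#,\cdot)=\#$ and treat a neighboring $\#$ as a cell without the head. A head that moves onto $\#$ thus disappears.

A *candidate* of width $s\ge2$ is a word
$$w\in\#\,(q_0,\sqcup)\,\sqcup^{s-2}\,\#\,(\Sigma\setminus\{h\})^*\,h .$$
It is *correct* if $w_{i+s}=F(w_{i-1},w_i,w_{i+1})$ for all $2\le i\le|w|-s$. A correct candidate lists the successive configurations of $M$ on $s-1$ cells, up to the first $h$. So a correct candidate exists iff $M$ halts.

Choose $b=\gamma^\ell$ with $\ell\ge3$ and $b\ge|\Sigma|+2$, and identify $\Sigma$ with a subset of the digits $\{2,\dots,b-1\}$. A digit sequence $x$ is *well formed* if it has a prefix
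$$0^{n-1}\,1\,0^{r}\,w\qquad(n,r\ge1,\ w\text{ a candidate}).$$
This prefix is unique. Let $p=n+r+1$ and $L=p+|w|-1$ be the positions where $w$ starts and ends.

A sequence $y$ is an *objection* to a well-formed $x$ if it satisfies (O1) and at least one of (O2) and (O3).

- **(O1)** We have $y_1\dots y_{n+1}=0^{j-1}\,1\,0^{n+1-j}$ for some $1\le j\le n$.
- **(O2)** We have $y_1=1$ or $y_{n+2}\ne0$, and $\#$ occurs at most once in $y_1\dots y_p$.
- **(O3)** The second $\#$ of $y$ is at position $p$. Moreover, for some $t$ with $p<t<L$, the word $y_1\dots y_{t-1}$ contains no $h$ and $y_t\ne F(x_{t-1},x_t,x_{t+1})$.

The intended objection is a left shift of $x$. Condition (O3) says that the shift by one configuration exposes an error. Condition (O2) says that $x$ leaves too little room to shift that far.

Let $S_M$ be the set of pairs $(x,y)$ such that $x$ is not well formed or $y$ is an objection to $x$. A finite automaton reading both sequences in parallel recognizes the positions $n$, $p$ and $L$ from $x$, and it can evaluate (O1)–(O3) by position $L$. It enters a rejecting sink there if $y$ is not an objection. So $S_M$ is the nonempty language of a safety automaton computable from $M$.

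**Theorem 4.**

1. *If $M$ does not halt, then for every $\epsilon\in(0,1]$ some $(x,y)\in S_M$ has $[x]=\epsilon$ and $[y]\in\epsilon\mathbb Z$.*
2. *If $M$ halts, then for infinitely many positive integers $N$ no $(x,y)\in S_M$ has $[x]=1/N$ and $[y]\in\frac1N\mathbb Z$.*

*Proof.* **(1)** Let $x$ be an expansion of $\epsilon$. If $x$ is not well formed, take $y=0^\omega$. Otherwise let $s$ be the width of its candidate $w$, and put
$$\sigma=\min\{s,\;n-1,\;r-1\},\qquad y=x_{\sigma+1}x_{\sigma+2}\dots$$
Only zeros are dropped, so $[y]=b^\sigma\epsilon$. In $y$, the leading $1$ is at position $n-\sigma$, the word $w$ starts at position $p-\sigma\ge n+2$, and the second $\#$ is at position $p-\sigma+s$. In particular (O1) holds.

If $\sigma<s$, the second $\#$ comes after position $p$. Also, either $\sigma=n-1$ and $y_1=1$, or $\sigma=r-1$ and $y_{n+2}=\#$. So (O2) holds.

If $\sigma=s$, the second $\#$ is at position $p$. Since $M$ does not halt, $w$ violates the local rule at some index $i$ with $2\le i\le|w|-s$. Put $t=p+i-1$. Then $p<t<L$, we have $y_t=w_{i+s}$, and no $h$ occurs earlier in $y$. Since $(x_{t-1},x_t,x_{t+1})=(w_{i-1},w_i,w_{i+1})$, condition (O3) holds.

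**(2)** Let $w$ be a correct candidate, of width $s$ and length $\lambda$. Let $u<b^\lambda$ be the integer whose digits are $w$. For any $n\ge2\lambda+1$, put
$$N=b^n-u .$$
Then $u^2<b^{n-1}<N$, and
$$\frac{b^{2n}}N=b^n+u+\frac{u^2}N,\qquad 0<\frac{u^2}{N}<1. \tag{$*$}$$
So every expansion $x$ of $1/N$ begins with $0^{n-1}\,1\,0^{n-\lambda}\,w$. It is well formed, with $p=2n-\lambda+1$ and $L=2n$.

Suppose that $y$ is an objection to $x$ and that $[y]=m/N$ for an integer $m$. We first show that $m$ is a power of $b$. By (O1),
$$b^{-j}\le[y]\le b^{-j}+b^{-n-1}.$$
Multiplying by $N$ gives
$$0\le(m-b^{n-j})+\frac u{b^j}<\frac1b .$$
As $m-b^{n-j}$ is an integer, the fractional part of $u/b^j$ is below $1/b$. If $j\le\lambda$, the first digit of this fractional part would be a letter of $w$, and letters are at least $2$. Therefore $j>\lambda$. Now $0<u/b^j<1$, which forces $m=b^{n-j}$.

Consequently $b^{n+j}[y]=b^{2n}/N$. By $(*)$, the sequence $y$ begins with $0^{j-1}\,1\,0^{n-\lambda}\,w$. Here $w$ occupies the positions from $n+j-\lambda+1\ge n+2$ to $n+j$.

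Condition (O2) fails. Indeed, $y_1=0$ because $j>\lambda$. If $y_{n+2}\neq0$, then $w$ starts at position $n+2$ and ends at position $n+\lambda+1\le p$. In that case $y_1\dots y_p$ contains $\#$ at least twice.

Condition (O3) fails as well. The second $\#$ of $y$ is at position $p$ only if $n-j=s$. Since $y_{n+j}=h$, an index $t$ as in (O3) then satisfies $p<t\le n+j=L-s$. So $i=t-p+1$ satisfies $2\le i\le\lambda-s$. Correctness of $w$ gives
$$y_t=w_{i+s}=F(w_{i-1},w_i,w_{i+1})=F(x_{t-1},x_t,x_{t+1}).$$
Thus $y$ is not an objection, a contradiction. ∎

### 4.3 Undecidability of the Converse

Say that *the converse holds for $G$ at $\epsilon$* if $G_\epsilon$ has a rewarding NE whenever $G$ has a rewarding $\epsilon$-equilibrium.

**Theorem 5 (Main Theorem).** *Fix integers $\gamma\ge2$ and $C\ge1$. From a Turing machine $M$ one can compute a turn-based game $G$, with three agents and discount factor $\gamma$, that has the following properties.*

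1. *For every rational $\epsilon\in(0,1]$, the game $G$ has an $(\epsilon/C)$-equilibrium with $R_0=\epsilon$.*
2. *If $M$ does not halt, then $G_\epsilon$ has a rewarding NE for every rational $\epsilon\in(0,1]$.*
3. *If $M$ halts, then for infinitely many $N$ the game $G_{1/N}$ has no rewarding NE.*

*Consequently, it is $\Pi^0_1$-complete, and so undecidable, whether the converse holds for a given game at every rational $\epsilon\in(0,1]$. The same is true if $\epsilon$ ranges over $1,\frac12,\frac13,\dots$. The least $N$ such that the converse fails at $1/N$, when there is one, is not bounded by any computable function of the game.*

*Proof.* In Section 4.2 choose $b>C$, and let $G=G(\mathcal A)$ for a graph $\mathcal A$ that presents $S_M$. Items 1–3 follow from Theorems 3 and 4. They give $\Pi^0_1$-hardness for both ranges of $\epsilon$.

For a single rational $\epsilon$, the existence of a rewarding $\epsilon$-equilibrium is decidable by Theorem 2. The existence of a rewarding NE is decidable by Fact 3, applied to finitely many payoff vectors. Both problems are therefore in $\Pi^0_1$. A computable bound on the least failing $N$ would let us decide whether $M$ halts. ∎

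Item 1 shows that the problem stays undecidable under the promise of approximate equilibria that are better than required by any fixed factor. The same reduction shows that it is undecidable whether $G_\epsilon$ has a rewarding NE for all $\epsilon$, whereas Theorem 2 decides the corresponding question for $\epsilon$-equilibria.

In these games Agent 0 can only profit because the agents satisfice. An exact equilibrium is a NE of every $G_\epsilon$. If one had $R_0>0$, it would contradict Theorem 3 for a small rational $\epsilon<R_0$.

The payoff constraint in Theorem 5 cannot simply be dropped.

**Theorem 6.** *Given $G$, it is decidable whether, for every rational $\epsilon\in(0,1]$, the existence of an $\epsilon$-equilibrium in $G$ implies the existence of a NE in $G_\epsilon$.*

*Proof.* As in Theorem 2, we can decide whether $G$ has an exact equilibrium. If it does, the answer is yes.

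Otherwise the function $\rho\mapsto\max_i(B_i(\rho)-R_i(\rho))$ is positive on the compact space of plays. It is continuous, because agreement on the first $t$ steps determines $B_i$ and $R_i$ up to $O(\gamma^{-t})$. So it has a positive minimum, and by search we find a rational $\epsilon_0>0$ for which no $\epsilon_0$-equilibrium exists.

For $\epsilon<\epsilon_0$ the implication is vacuous. For $\epsilon\ge\epsilon_0$, only multiples $m\epsilon$ with $|m|$ below a computable bound can lie in an interval $I_i(\rho)$. For each such $m$, the condition $R_i(\rho)<m[x]\le D_i(\rho,t,a)$ is $\omega$-regular as in Theorem 2. By Theorem 1, the expansions of the counterexamples $\epsilon$ form an effectively $\omega$-regular language. We test it for emptiness; if it is nonempty, it contains an expansion of a rational. ∎

## 5 Families of Thresholds

A natural repair is to prepare several systems in advance, possibly unevenly spaced, and to try them all. Fix $k\ge2$, a rational $\epsilon\in(0,\frac12]$, and $\theta\in(0,1]$. A family of $\epsilon$-systems is *$\theta$-complete* if every $k$-agent game with a $\theta\epsilon$-equilibrium has a NE under some member of the family. No payoff constraint is imposed here. Let $\kappa(k,\theta)$ be the least size of such a family.

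The lower bounds use the following *test game*, built from rationals $0\le r_i\le s_i\le1$. In the initial state each agent either abstains or calls heads or tails. This decision fixes the cumulative rewards.

1. If all agents abstain, Agent $i$ receives $r_i$.
2. If only Agent $i$ calls, it receives $s_i$ and the others receive $0$.
3. If at least two agents call, the two callers of least index play matching pennies. The winner receives $1$ and all other agents receive $0$.

The rewards are delivered along a lasso that pays out their base-$\gamma$ digits, and later actions have no effect.

In cases 2 and 3 some agent can move from $0$ to $1$, by joining the game of pennies or by changing its call. Such a move crosses a threshold of every $\epsilon$-grid. So the test game has a NE under $T$ only if $(r_i,s_i]\cap T_i=\emptyset$ for all $i$. On the other hand, universal abstention is a $\theta\epsilon$-equilibrium if $s_i-r_i<\theta\epsilon$ for all $i$.

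**Theorem 7.** *No finite family is $1$-complete. For $\theta<1$ and $q=\lceil 2k/(1-\theta)\rceil$,*
$$\max\{k+1,\ (1-\theta)^{-k}\}\;\le\;\kappa(k,\theta)\;\le\;2k(\ln q)(1-\theta)^{-k}+1 .$$
*Moreover, $\kappa(k,\theta)=k+1$ iff $\theta\le\frac1{k+1}$, and $\kappa(k,1-\frac1m)=m^k$ for every integer $m\ge2$. The lower bounds hold already for games with three actions per agent and cumulative rewards in $[0,1]$.*

*Proof.* **Lower bounds.** Put $\delta=\theta\epsilon$. We claim that for any list of $n\ge1$ $\epsilon$-grids there are rationals $0\le r<s\le1$ with $s-r<\delta$ such that $(r,s]$ meets at least $\lceil\theta n\rceil$ of the grids.

For one grid, let $U$ be the set of $z$ such that $(z,z+\delta)$ contains a threshold. The complement of $U$ is the union of the intervals $[t,t'-\delta]$ over consecutive thresholds $t<t'$ with $t'-t\ge\delta$. Each has length at most $\epsilon-\delta$ and is followed by the interval $(t'-\delta,t')\subseteq U$. The window $[0,\epsilon]$ either meets at most one of these closed intervals, or contains an interval of length $\delta$ inside $U$. In both cases $U\cap[0,\epsilon]$ has measure at least $\delta$.

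By averaging, for some $z\in[0,\epsilon]$ the interval $(z,z+\delta)\subseteq[0,1]$ meets at least $\theta n$ of the grids. Shrinking it slightly to rational endpoints proves the claim.

Given a finite family, treat the agents in turn. For Agent $i$, apply the claim to the $i$-th grids of the remaining systems to obtain $r_i$ and $s_i$, and discard the systems whose $i$-th grid meets $(r_i,s_i]$. If no system remains, put $r_i=s_i=0$. Each agent reduces the number of systems from $n$ to at most $n-\lceil\theta n\rceil$. After $k$ agents none remains in each of these cases:

- $\theta=1$;
- $\theta<1$ and the family has fewer than $(1-\theta)^{-k}$ members;
- the family has at most $k$ members;
- the family has $k+1$ members and $\theta>1/(k+1)$, since the first agent then discards at least two.

The resulting test game has a $\theta\epsilon$-equilibrium but no NE under any member of the family.

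**Upper bounds.** For an integer $Q$, use the grids $(a/Q+\mathbb Z)\epsilon$ with $a\in\mathbb Z/Q\mathbb Z$. Let $\rho$ be the primary trace of a $\theta\epsilon$-equilibrium. Each interval $I_i(\rho)$ has length below $\theta\epsilon$, so the values of $a$ whose grid it meets lie in a cyclic arc of $\lceil\theta Q\rceil$ residues. By Theorem 1, it suffices that the family contain a vector $(a_0,\dots,a_{k-1})$ whose entries avoid the respective arcs.

If $\theta\le1/(k+1)$, take $Q=k+1$ and the $k+1$ constant vectors. Each agent excludes at most one of them. (This is the diagonal shift used by Chan [1998].) If $\theta=1-1/m$, take $Q=m$ and all $m^k$ vectors.

In general take $Q=q$. A uniformly random vector avoids $k$ given arcs with probability at least
$$(1-\theta-1/q)^k\ \ge\ (1-\theta)^k\Big(1-\frac1{2k}\Big)^k\ \ge\ \frac{(1-\theta)^k}2 .$$
There are at most $q^k$ choices of arcs. By the union bound, more than $2k(\ln q)(1-\theta)^{-k}$ independent random vectors serve all choices with positive probability. ∎

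The upper bounds preserve the primary trace and do not use $\epsilon\le\frac12$. For the games of Theorem 5 with $C=4$, one of the four shifts of $\epsilon\mathbb Z$ by multiples of $\epsilon/4$ therefore always admits a rewarding NE. Yet it is undecidable whether the unshifted grid always does.

## 6 Conclusion

We have shown that the correspondence between satisficing equilibria and $\epsilon$-equilibria can be reversed when the thresholds are fitted to the equilibrium, and we have proved two limits on doing without such fitting. First, for the multiples of a common unit and a single payoff constraint, the games in which the converse holds at every unit form an undecidable set, even among three-agent turn-based games. Second, thresholds fixed in advance must lose accuracy, and keeping the loss to a constant factor takes a number of systems exponential in the number of agents.

Several questions remain open. Our divisibility test uses three agents, and we do not know whether Theorem 5 holds with two. We also do not settle whether it is decidable that *some* unit admits a rewarding NE. By Theorem 3, this is at least as hard as asking whether a safety automaton accepts a pair $(x,y)$ with $[x]$ a positive rational and $[y]/[x]$ an integer, for the bases used there. That problem resembles the integer-quotient question of Rowland and Shallit [2015], which Endrullis et al. [2017] left open. Finally, for general $\theta$ a factor $O(k\log k)$ separates the bounds of Theorem 7.
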